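# How much a curriculum can teach on noisy data: minimax rates with and without the paces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhao, Meng and Xu model curriculum learning (CL) and self-paced learning (SPL) by a path of mixtures between a target distribution and an error distribution. Their bound on the target risk contains a deviation term that no amount of data reduces. We show that this term is the price of using a single pace. For every pace schedule and every class of VC dimension $d\ge4$, we determine the minimax excess target risk. The answer is exact up to universal constants in the realizable and fully agnostic cases, and up to one logarithm in between. We then construct a learner that is told the order of the $n$ samples but none of their paces. In the realizable case, with at most half of the data contaminated, it loses only a constant factor when $d\gtrsim\ln n$. No learner can do so when $d=o(\ln n)$.

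*Key words and phrases.* Curriculum learning, self-paced learning, contamination, minimax rate, VC dimension.

## 1. Introduction

Curriculum learning [2] and self-paced learning [15] present reliable samples before doubtful ones. Gong, Zhao, Meng and Xu [9] explained their success on noisy data through the pace distributions
$$Q_\lambda=\alpha_\lambda P+(1-\alpha_\lambda)E,$$
where $P$ is the target and $E$ is an error distribution. Their main result, Theorem 4.6, concerns a sample from one $Q_\lambda$. It bounds the target risk by the empirical risk, the usual complexity and confidence terms, and
$$(1-\alpha_\lambda)\sum_{\pm}\sqrt{1-\exp\{-D_{KL}(P^\pm\|E^\pm)\}},\tag{1}$$
where $\pm$ indicates the class. This term does not decrease with the sample size, which suggests stopping the curriculum early.

We allow each sample its own pace and make three contributions.

First, we replace (1) and the complexity terms by one explicit function $\rho$ of the schedule, and prove a lower bound in terms of the same function (Theorem 4.8). Two distinct paces suffice to make $\rho$ tend to zero, even if neither is clean.

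Second, we show that in the realizable and nearly realizable cases the paces need not be known. Knowing only their order costs an additive $\ln n$ in the dimension (Theorem 5.2).

Third, we show that $d\asymp\ln n$ is the exact threshold at which the order becomes as useful as the paces (Theorem 5.3).

Section 2 reviews earlier work and Section 3 explains the idea. Section 4 treats known paces and Section 5 unknown ones. Section 6 gives examples, and Section 7 concludes.

## 2. Related work

Theoretical work on CL/SPL includes studies of the latent SPL objective [20] and of convergence speed [22]. The mixture analysis of [9] was carried over to AUC maximization in [10].

At a single contamination rate, an error floor is unavoidable [13]. Blanc [3] recently found the optimal floor for malicious noise. For known heterogeneous rates and arbitrary outliers, Chaudhuri, Li and Courtade [6] show that discarding samples beyond a threshold is optimal for bounded mean estimation. The model of [9] has more structure, since $E$ is shared by all paces.

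Cancelling a mixture component by signed weights is an established idea. It underlies the theory of mixtures with varying concentrations [17] and classification from two unlabeled samples [16], both with known proportions. Unknown proportions are treated in [4] under irreducibility assumptions. We assume nothing about $E$. To our knowledge, neither the minimax rate for arbitrary schedules and VC classes nor the cost of knowing only the order was previously determined.

For clean data, Hanneke [11] obtained the optimal realizable rate by a recursive vote, and simpler votes are analyzed in [1, 21]. Our vote borrows his recursive design and the second-moment view of voting [18]. The clean-data proofs use classifiers with no training errors, which are unavailable here. The optimal clean-data rate at every value of the best risk is due to Mathiasen, Qian and Zhivotovskiy [19]. The duality between a Hellinger modulus and linear estimators follows Donoho and Liu [7]. The prior in Theorem 5.3 is inspired by lower bounds for testing against a monotone cone [23].

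## 3. A curriculum as a line of distributions

Put $\eta=1-\alpha_\lambda$. The risk of a fixed classifier under $Q_\lambda$ is an affine function of $\eta$, and its intercept is the target risk. One pace reveals one point of this line, and (1) bounds the resulting ambiguity in the intercept. Several paces also reveal the slope. Late samples are therefore useful, but they should receive negative weights.

Two difficulties remain. A classifier can overfit signed weights by making extra errors on late samples. Also, a learner without the paces does not know how far to extrapolate. We address the first by testing the errors that a classifier shares with every other classifier. We address the second by requiring small risk at every extrapolation where some classifier has small risk.

## 4. Learning theory for a whole curriculum

### 4.1. Problem setting

Let $P,E$ be unknown distributions on $Z=X\times\{-1,1\}$. A *schedule* is a sequence $0\le\eta_1\le\dots\le\eta_n\le1$. We observe independent samples
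$$z_i=(x_i,y_i)\sim Q_i=(1-\eta_i)P+\eta_iE.$$
Theorem 4.6 of [9] treats a constant schedule with balanced labels.

Let $\mathcal H$ be a class of classifiers of VC dimension $d\ge1$. We take it countable to avoid measurability questions. Write $Qg=\int g\,dQ$ and
$$L_f(z)=\mathbf 1\{f(x)\ne y\},\qquad \mathcal R(f)=PL_f,\qquad \mathcal R^*=\inf_{f\in\mathcal H}\mathcal R(f).$$
Learners may be randomized and may output classifiers outside $\mathcal H$. The letter $C$ denotes universal constants. Throughout, $0<\delta\le1/8$ and $D_0=d+\ln(1/\delta)$.

### 4.2. A signed curriculum format

For $w\in\mathbb R^n$ with $\sum_iw_i=1$, put $\mathcal R_w(f)=\sum_iw_iL_f(z_i)$ and $\beta_w=\sum_iw_i\eta_i$. Then
$$\mathbb E\,\mathcal R_w(f)=\ell_f(\beta_w),\qquad \ell_f(\beta):=(1-\beta)PL_f+\beta EL_f.\tag{2}$$

**Proposition 4.1.** *Let $\mathfrak R_w=\mathbb E\sup_{f\in\mathcal H}\sum_i\sigma_iw_if(x_i)$, with independent uniform signs $\sigma_i$. With probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*
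$$\mathcal R(f)\le\mathcal R_w(f)+\mathfrak R_w+\|w\|_2\sqrt{\tfrac12\ln(1/\delta)}+|\beta_w|\,\mathrm{TV}(P,E).$$

*Proof.* Apply McDiarmid's inequality, with differences $|w_i|$, and symmetrization to $\sup_f(\mathbb E\mathcal R_w(f)-\mathcal R_w(f))$. Then use (2). □

Take a constant schedule and uniform weights, apply the proposition to each class, and average. Since $\mathrm{TV}\le\sqrt{1-e^{-D_{KL}}}$, this gives inequality (14) of [9] with (1) halved. For nonconstant schedules, $\beta_w$ can be made zero. The question is then what accuracy is achievable.

### 4.3. Minimax theory

**Definition 4.2.** For $\tau\in[0,1]$, $t\in(0,1]$ and $D\ge1$, let
$$I_\tau(t)=\min_{0\le b\le1}\sum_{i=1}^n\frac{(t-b\eta_i)^2}{\tau+t+\eta_i},\qquad \rho_\tau(D)=\sup\{t\in(0,1]:I_\tau(t)\le D\}.\tag{3}$$

**Definition 4.3.** A nonincreasing vector $w$ with $\sum_iw_i=1$ is *$(t,D,\tau)$-admissible* if
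$$0\le\beta_w\le t,\qquad \sum_iw_i^2(\tau+t+\eta_i)\le t^2/D,\qquad \|w\|_\infty\le t/D.$$

Admissibility is preserved when $t$ increases or $D$ decreases. We need four lemmas.

**Lemma 4.4.** *The function $\rho_\tau(D)$ is positive and nondecreasing in $\tau$ and $D$. It satisfies $I_\tau(\rho_\tau(D))\le D$, and $\rho_\tau(KD)\le K\rho_\tau(D)$ for $K\ge1$. If $\rho_\tau(D)\le t<1$ and $b$ is a minimizer in (3), then*
$$w_i=\frac{u_i}{\sum_ju_j},\qquad u_i=\frac{t-b\eta_i}{\tau+t+\eta_i},$$
*defines a $(t,D,\tau)$-admissible vector.*

*Proof.* The function $I_\tau(t)$ is continuous, nonincreasing in $\tau$, and at most $nt$. Replacing $b$ by $b/K$ shows $I_\tau(t/K)\le I_\tau(t)/K$. The assertions about $\rho$ follow.

For the last assertion, continuity gives $I:=I_\tau(t)\ge D$. The $u_i$ are nonincreasing and lie in $[-1,1]$. The derivative in $b$ of the sum in (3) is $-2S$, where $S=\sum_iu_i\eta_i$. We have $S\ge0$, by minimality if $b>0$ and directly if $b=0$. If $b<1$, minimality also gives $S\le0$. Hence $bS=S$, and $U=\sum_iu_i$ satisfies $tU=I+S$. Therefore
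$$\beta_w=\frac SU\in[0,t],\qquad \sum_iw_i^2(\tau+t+\eta_i)=\frac I{U^2}\le\frac{t^2}D,\qquad\|w\|_\infty\le\frac1U\le\frac tD.\qquad\square$$

The next lemma is a weighted form of a standard local bound; compare [8].

**Lemma 4.5.** *Fix $w\in\mathbb R^n$, $\varphi:Z\to[0,1]$, $\mathcal G\subseteq\mathcal H$, $r\in(0,1]$ and $\xi>0$. Suppose*
$$v\ge\sup_{f\in\mathcal G}\sum_iw_i^2Q_i(\varphi^2L_f),\qquad v\ge r\sum_iw_i^2Q_i\varphi^2.$$
*Put $D=d\ln(e/r)+\xi$. With probability at least $1-e^{-\xi}$,*
$$\sup_{f\in\mathcal G}\Big|\sum_iw_i\big[(\varphi L_f)(z_i)-Q_i(\varphi L_f)\big]\Big|\le C\big(\sqrt{vD}+D\|w\|_\infty\big).$$

*Proof.* Put $c_i=w_i\varphi(z_i)$, $F=\|c\|_2$, $s^2=\sup_f\sum_ic_i^2L_f(z_i)$, $\omega=\|w\|_\infty$ and $\Lambda=\ln(e/r)$. By Haussler's bound [12], the vectors $(c_iL_f(z_i))_i$ have Euclidean covering number at most $(eF/u)^{Cd}$ at radius $u\le F$. Dudley's integral, split at $\sqrt rF$, gives
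$$Y:=\mathbb E\sup_f\Big|\sum_i\sigma_ic_iL_f(z_i)\Big|\le C\sqrt{d\Lambda}\;\mathbb E(s+\sqrt rF)\le C\sqrt{d\Lambda(\mathbb Es^2+v)}.$$
Symmetrization and contraction [5] give $\mathbb Es^2\le v+2\omega Y$. Thus $Y\le C(\sqrt{d\Lambda v}+d\Lambda\omega)$.

The supremum in the statement has mean at most $2Y$. By Talagrand's inequality for independent, not necessarily identically distributed variables [14], it is at most twice its mean plus $C(\sqrt{v\xi}+\omega\xi)$ with probability at least $1-e^{-\xi}$. □

**Lemma 4.6.** *Extend $a_1,\dots,a_n$ by zero, and let $V(a)=\sum_{i\in\mathbb Z}|a_{i+1}-a_i|$. Every residue class $S$ modulo $m$ satisfies $|m\sum_{i\in S}a_i-\sum_ia_i|\le mV(a)$.*

*Proof.* By telescoping, the sums over any two residue classes differ by at most $V(a)$. Sum over the second class. □

We now define the vote. For $j\ge1$ and $a\in\{1,\dots,8\}$, put $m_j=2^{j+3}$ and
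$$S_{j,a}=\{i\le n:i\equiv2^{j-1}(2a-1)\bmod m_j\},\qquad G_{j,a}(g)=m_j\sum_{i\in S_{j,a}}w_ig(z_i).$$
The blocks $S_{j,a}$ are pairwise disjoint. Let $\kappa_j=C_0j2^j$, where the universal constant $C_0\ge1$ is fixed in (4) below.

**Algorithm 1 (signed curriculum vote).** Input: the sample, weights $w$, and an accuracy $\varepsilon<1$.

1. Say that $f$ *passes* block $(j,a)$ if $G_{j,a}(L_fL_g)\le5\kappa_j\varepsilon$ for all $g\in\mathcal H$.
2. Put $J=\lceil\log_6(1/\varepsilon)\rceil$. For $s\in\{1,\dots,8\}^J$, let $f_s$ be the first member of $\mathcal H$ that passes $(j,s_j)$ for every $j\le J$. If there is none, use a fixed member of $\mathcal H$.
3. Output the majority vote $\hat h$ of the $f_s$.

**Lemma 4.7.** *If $w$ is $(\varepsilon,D_0,0)$-admissible and $\mathcal R^*\le\varepsilon$, then $\mathcal R(\hat h)\le C_1\varepsilon$ with probability at least $1-\delta$, for a universal $C_1\ge1$.*

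*Proof.* By monotonicity, $V(w)\le4\|w\|_\infty$ and $V((w_i\eta_i)_i)\le6\|w\|_\infty$. Lemma 4.6 therefore gives $|\mathbb EG_{j,a}(g)-Pg|\le11m_j\varepsilon$ for every $g:Z\to[0,1]$. For fixed $\varphi:Z\to[0,1]$, admissibility also gives
$$m_j^2\sum_iw_i^2Q_i\varphi^2\le m_j^2(\varepsilon^2+\varepsilon P\varphi^2)/D_0.$$
Apply Lemma 4.5 to the block, with $r=1$ and failure probability $\delta_j=16^{-j}\delta/8$. Since $d+\ln(1/\delta_j)\le6jD_0$, a large enough $C_0$ ensures that, with probability at least $1-\delta_j$,
$$\sup_{f\in\mathcal H}|G_{j,a}(\varphi L_f)-P(\varphi L_f)|\le\kappa_j\big(\varepsilon+\sqrt{\varepsilon P\varphi^2}\big).\tag{4}$$

Fix $f^*\in\mathcal H$ with $\mathcal R(f^*)\le2\varepsilon$. For a word $q$ of length at most $J$, let $p_q$ be the average of $L_{f_s}$ over all $s$ extending $q$. We use (4) in two ways:

- on each block, with $\varphi=L_{f^*}$;
- on block $(j,b)$, with $\varphi=p_{qa}$, for each $q$ of length $j-1$ and each $a\ne b$.

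The second use is valid by conditioning, because no voter extending $qa$ reads block $(j,b)$. There are at most $8^{j+1}$ uses at level $j$, so all hold with probability at least $1-\delta$. We work on this event.

By the first use, $f^*$ passes every block. Hence every voter passes its assigned blocks. Let $f$ be a voter extending $qb$. Since $p_{qa}$ is an average of functions $L_g$, we have $G_{j,b}(L_fp_{qa})\le5\kappa_j\varepsilon$. Applying (4) and averaging over these voters gives
$$P(p_{qa}p_{qb})\le6\kappa_j\varepsilon+\kappa_j\sqrt{\varepsilon A_j}\quad(a\ne b),\qquad A_j:=\max_{|q'|=j}Pp_{q'}^2.$$
Expanding the square of $p_q=\frac18\sum_ap_{qa}$ yields
$$A_{j-1}\le A_j/8+6\kappa_j\varepsilon+\kappa_j\sqrt{\varepsilon A_j}\le A_j/6+12\kappa_j^2\varepsilon.$$
Since $A_J\le1$,
$$A_0\le6^{-J}+72C_0^2\varepsilon\sum_{j\ge1}j^2(2/3)^j\le C\varepsilon.$$
The vote errs only where $p_\emptyset\ge1/2$, so $\mathcal R(\hat h)\le4A_0$. □

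We can now state the main result.

**Theorem 4.8.** *Fix any schedule and any $\tau\in[0,1]$.*

**(a)** *Put $r=\min\{1,\tau+\rho_\tau(D_0)\}$ and $D_1=d\ln(e/r)+\ln(1/\delta)$. There are weights $w$, independent of $P$ and $E$, such that whenever $\mathcal R^*\le\tau$, with probability at least $1-\delta$,*
$$|\mathcal R(f)-\mathcal R_w(f)|\le\tfrac12(\mathcal R(f)-\mathcal R^*)+C\rho_\tau(D_1)\qquad\text{for all }f\in\mathcal H.$$
*On this event, every minimizer $\hat f$ of $\mathcal R_w$ over $\mathcal H$ satisfies $\mathcal R(\hat f)\le\mathcal R^*+C\rho_\tau(D_1)$.*

**(b)** *There is a learner such that, whenever $\mathcal R^*\le\tau$, with probability at least $1-\delta$,*
$$\mathcal R(\hat h)\le C(\tau+\rho_0(D_0)).$$

**(c)** *Let $d\ge4$. For every learner, even one that knows the schedule, there are $P,E$ with balanced labels and $\mathcal R^*\le\tau$ such that, with probability greater than $\delta$,*
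$$\mathcal R(\hat h)-\mathcal R^*\ge\rho_\tau(D_0)/640.$$

*Consequently, for $d\ge4$, the minimax excess risk at confidence $1-\delta$ is $\Theta(\rho_\tau(D_0))$ when $0\le\tau\le\rho_0(D_0)$ and when $\tau=1$. For every $\tau$, it is within a factor $C\ln(e/r)$ of $\rho_\tau(D_0)$.*

*Proof.* (a) Put $t=\rho_\tau(D_1)$. The claim is trivial with uniform weights if $t=1$. Otherwise take the $(t,D_1,\tau)$-admissible weights of Lemma 4.4. For $k\ge1$, apply Lemma 4.5 with
$$\mathcal G_k=\{f:\mathcal R(f)-\mathcal R^*\le2^kt\},\quad\varphi=1,\quad v=2^kt^2/D_1,\quad\xi=\ln(1/\delta)+k.$$
Its hypotheses hold because $Q_iL_f\le\tau+2^kt+\eta_i$ on $\mathcal G_k$ and $r\le\tau+t$. The bias in (2) is at most $t$. So, with probability at least $1-\delta$, for all $k$ and all $f\in\mathcal G_k$,
$$|\mathcal R_w(f)-\mathcal R(f)|\le Ct\big(\sqrt{2^k(k+1)}+k+1\big)\le2^kt/4+Ct.$$
The least $k\ge1$ with $f\in\mathcal G_k$ satisfies $2^kt\le2(\mathcal R(f)-\mathcal R^*)+2t$. This proves the uniform bound. Comparing $\hat f$ with classifiers whose risks tend to $\mathcal R^*$ proves the second assertion.

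(b) Put $\varepsilon=\tau+\rho_0(D_0)$. If $\varepsilon<1$, combine Lemmas 4.4 and 4.7. Otherwise the claim is trivial.

(c) Take shattered points $x_j,x_j'$, $0\le j\le k$, where $2k+2\le d$. For a sign $s$, let $M_{j,s}$ be uniform on $\{(x_j,s),(x_j',-s)\}$. Every classifier $h$ satisfies $M_{j,+}L_h+M_{j,-}L_h=1$.

Put $c=1/40$. Given $D\ge1$, let $t=\rho_\tau(D)$ and let $b$ be a minimizer in (3). For $\sigma\in\{\pm1\}^k$, define
$$P_\sigma=\frac1k\sum_{j=1}^k\Big[\big(\tfrac\tau4+ct\big)M_{j,\sigma_j}+\tfrac\tau4M_{j,-\sigma_j}\Big]+\big(1-\tfrac\tau2-ct\big)M_{0,+},$$
$$E_\sigma=\frac1k\sum_{j=1}^k\Big[\big(\tfrac14+ct-cb\big)M_{j,\sigma_j}+\tfrac14M_{j,-\sigma_j}\Big]+\big(\tfrac12-ct+cb\big)M_{0,+}.$$
Both have balanced labels. Here $\mathcal R^*=\tau/4$, and
$$\mathcal R(\hat h)-\mathcal R^*\ge ctY_\sigma,\qquad Y_\sigma=\frac1k\sum_{j=1}^kM_{j,\sigma_j}L_{\hat h}\in[0,1].$$

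Put $a_i=((1-\eta_i)\tau+\eta_i)/4\ge(\tau+\eta_i)/8$. In $Q_i$, the coefficients of $M_{j,\sigma_j}$ and $M_{j,-\sigma_j}$ are $(a_i+c(t-b\eta_i))/k$ and $a_i/k$. Their sum is at least $c(\tau+t+\eta_i)/k$. Flipping $\sigma_j$ swaps them. The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ between the two laws of $z_i$ therefore satisfies
$$H_i^2\le\frac{2c}k\,\frac{(t-b\eta_i)^2}{\tau+t+\eta_i}\le2c,\qquad\sum_iH_i^2\le\frac{2cD}k.$$

First take $D=d$ and $k=\lfloor d/2\rfloor-1\ge d/5$. Neighbouring sample laws have total variation distance at most $(\sum_iH_i^2)^{1/2}\le1/2$. Pairing neighbours in each coordinate shows that $\mathbb E_\sigma Y_\sigma\ge1/4$ on average over $\sigma$. Hence, for some $\sigma$, $Y_\sigma\ge1/8$ with probability at least $1/7>\delta$. The excess risk is then at least $\rho_\tau(d)/320$.

Next take $D=\ln(1/\delta)$ and $k=1$. The two sample laws have Hellinger affinity $\prod_i(1-H_i^2/2)\ge\delta^{2c}$, so $1-\mathrm{TV}\ge\delta^{4c}/2$. Since $Y_++Y_-=1$, some $\sigma$ has $Y_\sigma\ge1/2$ with probability at least $\delta^{1/10}/4>\delta$. The excess risk is then at least $\rho_\tau(\ln(1/\delta))/80$.

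Lemma 4.4 gives $\rho_\tau(D_0)\le2\max\{\rho_\tau(d),\rho_\tau(\ln(1/\delta))\}$, which proves (c). The final assertions follow from $\rho_0\le\rho_\tau$ and $\rho_\tau(D_1)\le\ln(e/r)\rho_\tau(D_0)$. □

## 5. SPL insight: learning from the order alone

Ranking samples by reliability is much easier than specifying their contamination probabilities. In this section the learner knows only that the schedule is nondecreasing.

### 5.1. Simulating the weights without the paces

**Lemma 5.1.** *There is a set $\mathcal W_n$ of at most $Cn^6$ nonincreasing vectors, each summing to one, with the following property. For every schedule, $t\le1$ and $D\ge1$, if a $(t,D,0)$-admissible vector exists, then $\mathcal W_n$ contains a $(1024t,D,0)$-admissible vector.*

*Proof.* Consider the nonzero nonincreasing vectors that

- are constant on each block $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ contained in $[1,n]$, and zero afterwards;
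- take values that are zero or powers of two in $(1/(4n),1]$.

There are at most $\log_2n+1$ blocks and $\log_2n+4$ values. By monotonicity there are at most $32n^2$ such vectors. Let $\mathcal M$ consist of their normalizations to sum one. Let $\mathcal W_n$ consist of all $(1+s)\mu'-s\nu'$, where $\mu'\in\mathcal M$, the reversal of $\nu'$ lies in $\mathcal M$, and $s\in[0,4n]$ is a multiple of $1/n$.

Split an admissible $w$ into positive and negative parts, $w=(1+B)\mu-B\nu$. Here $B\le n$, and $\mu,\nu$ are probability vectors with disjoint supports, respectively nonincreasing and nondecreasing. Choose $\theta$ with $\eta_i\le\theta$ on the support of $\mu$ and $\eta_i\ge\theta$ on that of $\nu$. If $B=0$, omit $\nu$ and take $s=0$ below.

Modify $\mu$ in three steps.

1. Write it as a mixture of uniform distributions on prefixes, and round each prefix length down to a power of two.
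2. Delete the entries below $1/(2n)$ and renormalize.
3. Round the nonzero entries down to powers of two and renormalize.

Each step at most doubles each entry. The first two do not increase $\langle\mu,\eta\rangle$. The third multiplies each entry by a factor in $[1/2,2]$. The result $\mu'\in\mathcal M$ thus satisfies
$$\mu'\le8\mu,\qquad\langle\mu',\eta\rangle\le2\langle\mu,\eta\rangle,\qquad\theta-\langle\mu',\eta\rangle\ge\tfrac12(\theta-\langle\mu,\eta\rangle).$$
The mirrored construction gives $\nu'\le8\nu$ with $\langle\nu',\eta\rangle-\theta\ge\frac12(\langle\nu,\eta\rangle-\theta)$.

The vector $w'=(1+s)\mu'-s\nu'$ has $\beta_{w'}\ge0$ at $s=0$. At $s=4B$ it has
$$\beta_{w'}\le2\langle\mu,\eta\rangle-2B\langle\nu-\mu,\eta\rangle=2\beta_w\le2t.$$
So some $s\in[0,4B]$ gives $\beta_{w'}\in[0,2t]$. Rounding $s$ down to the grid raises $\beta_{w'}$ by at most $1/n\le\|w\|_\infty\le t$. Finally, $|w_i'|\le32|w_i|$ for every $i$, which gives the other admissibility conditions. □

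### 5.2. An order-only learner

Let $n\ge2$. Let $\mathcal W^{\rm e}$ and $\mathcal W^{\rm o}$ be the families of Lemma 5.1 for the even-indexed and odd-indexed samples. Let $u$ be the uniform weight vector on the odd-indexed samples. Put
$$\xi=\ln\frac{8|\mathcal W^{\rm e}|(|\mathcal W^{\rm o}|+1)}\delta,\qquad r_w(h)=2\sqrt{\xi\sum_iw_i^2L_h(z_i)}+4\xi\|w\|_\infty.$$

**Algorithm 2.** Input: the ordered sample, $\varepsilon$ and $\delta$. Put $\gamma=C_1K\varepsilon$, where $K$ is a large universal constant.

1. For each $w\in\mathcal W^{\rm e}$, run Algorithm 1 on the even-indexed samples with accuracy $K\varepsilon$. Call the outputs *candidates*.
2. On the odd-indexed samples, call $w\in\mathcal W^{\rm o}$ *plausible* if some candidate $h$ has $\mathcal R_w(h)+r_w(h)\le28\gamma$.
3. Output a candidate $\hat h$ minimizing
$$T(h)=\min\Big\{\mathcal R_u(h)-r_u(h),\ \max_{w\text{ plausible}}\big(\mathcal R_w(h)-r_w(h)\big)\Big\}.$$

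If $K\varepsilon\ge1$ or no vector is plausible, output any classifier.

**Theorem 5.2.** *Suppose $\bar\alpha=1-\frac1n\sum_i\eta_i>0$ and $\mathcal R^*+\rho_0(d+\ln(n/\delta))\le\varepsilon$. With probability at least $1-\delta$, Algorithm 2 satisfies $\mathcal R(\hat h)\le C\varepsilon/\bar\alpha$.*

*Proof.* We may assume $K\varepsilon<1$. The summand in (3) is a convex function of $\eta_i$ with values in $[0,1]$, so its variation along the schedule is at most $4$. By Lemma 4.6, the function $I_0'$ of either half-schedule satisfies $I_0'\ge I_0/2-4$. Its rate therefore satisfies $\rho_0'(D)\le\rho_0(2D+8)\le10\rho_0(D)$.

Since $\xi\le C\ln(n/\delta)$, Lemmas 4.4 and 5.1 show that, for large $K$, both families contain a $(K\varepsilon,d+\xi,0)$-admissible vector. Call the one in $\mathcal W^{\rm o}$ by the name $w^\circ$. By Lemma 4.7, with probability at least $1-\delta/2$, some candidate $h^\circ$ has $\mathcal R(h^\circ)\le\gamma$. Condition on such an even-indexed sample.

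*Confidence radii.* Fix a candidate $h$ and $w\in\mathcal W^{\rm o}\cup\{u\}$. Put $\hat v=\sum_iw_i^2L_h(z_i)$, $v=\mathbb E\hat v$ and $\omega=\|w\|_\infty$. By Bernstein's inequality, outside an event of probability $4e^{-\xi}$,
$$|\mathcal R_w(h)-\ell_h(\beta_w)|\le\sqrt{2v\xi}+\xi\omega,\qquad|\hat v-v|\le v/2+2\xi\omega^2.$$
Thus, with probability at least $1-\delta/2$, all such pairs satisfy
$$|\mathcal R_w(h)-\ell_h(\beta_w)|\le r_w(h)\le3\sqrt{\xi v}+7\xi\omega.\tag{5}$$
Admissibility of $w^\circ$ and $\|u\|_\infty\le\|w^\circ\|_\infty\le\gamma/\xi$ now give
$$r_{w^\circ}(h)\le10\gamma+3\sqrt{\gamma\mathcal R(h)}\le19\gamma+\tfrac14\mathcal R(h),\qquad r_u(h)\le16\gamma+\tfrac14\ell_h(\beta_u).\tag{6}$$
In particular, $\mathcal R_{w^\circ}(h^\circ)+r_{w^\circ}(h^\circ)\le2\gamma+26\gamma$, so $w^\circ$ is plausible.

*Some candidate has a small score.* Choose a plausible $w^*$ with the largest $\beta_{w^*}$, and let $h^*$ witness its plausibility. By (5), $\ell_{h^*}(\beta_{w^*})\le28\gamma$.

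If the affine function $\ell_{h^*}$ is nondecreasing, then $\ell_{h^*}(\beta_w)\le28\gamma$ for every plausible $w$. If it is decreasing, then $\ell_{h^*}(\beta_u)\le28\gamma$, because Chebyshev's sum inequality gives $\beta_{w^*}\le\beta_u$. In either case, (5) yields $T(\hat h)\le T(h^*)\le28\gamma$.

*A small score implies a small risk.* If the second entry of $T(\hat h)$ is at most $28\gamma$, then (5) and (6) at $w^\circ$ give
$$\mathcal R(\hat h)-\gamma-2\big(19\gamma+\tfrac14\mathcal R(\hat h)\big)\le28\gamma.$$
Hence $\mathcal R(\hat h)\le134\gamma$. Otherwise the first entry is at most $28\gamma$, and the same argument gives $(1-\beta_u)\mathcal R(\hat h)\le\ell_{\hat h}(\beta_u)\le120\gamma$. Monotonicity of the schedule implies $1-\beta_u\ge\bar\alpha/2$, which finishes the proof. □

Suppose $\mathcal R^*=0$, $\bar\alpha\ge1/2$ and $d\ge\max\{4,\ln n\}$. Then $\rho_0(d+\ln(n/\delta))\le2\rho_0(D_0)$. By Theorem 4.8(c), any accuracy that can be guaranteed with known paces can be requested of Algorithm 2, and is met up to a constant factor.

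### 5.3. When the order is not enough

**Theorem 5.3.** *Let $d\ge4$ and $n\ge8$. For every learner that is not given the schedule, there are a schedule with $\eta_n\le1/2$ and distributions $P,E$ with $\mathcal R^*=0$ such that*
$$\rho_0(D)\le\frac{C\sqrt D}{(d\ln n)^{1/4}}\quad\text{for all }D\ge d,\qquad\text{but}\qquad\Pr\{\mathcal R(\hat h)>1/4\}>1/40.$$

*Proof.* Put $k=\lfloor d/2\rfloor-1$ and $m=\lfloor\log_4(n/2)\rfloor$. With the measures from Theorem 4.8(c), let $P_\sigma=\frac1k\sum_{j=1}^kM_{j,\sigma_j}$ and $E_\sigma=P_{-\sigma}$. We draw $\sigma$ uniformly and use an independent random schedule $\eta_i=(1-\mu_i)/2$.

Let $s=\lfloor\sqrt{km}/26\rfloor$. If $k>m$ or $s=0$, take $\mu=0$. The bound on $\rho_0$ is then trivial for large $C$, and (7) below holds as well.

Otherwise put $g=\lceil160s/k\rceil$, so that $2sg\le m$. For $a=1,\dots,s$, draw $j_a$ independently and uniformly from $\{2(a-1)g+1,\dots,(2a-1)g\}$. Set
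$$\mu=\sum_{a=1}^se_{j_a},\qquad e_j(i)=2^{-j}\mathbf 1\{i\le4^j\}.$$
Then $\mu$ is nonincreasing, takes values in $[0,1]$, and is supported on at most $n/2$ indices. Since $\langle e_j,e_l\rangle=2^{-|j-l|}$, we have $\|\mu\|_2^2\ge s$. Cauchy–Schwarz on the support gives $\sum_i(\mu_i-\bar\mu)^2\ge s/2$, where the bar denotes the average. Minimizing over all real $b$ in (3) yields
$$I_0(t)\ge\frac23\,t^2\,\frac{n\sum_i(\eta_i-\bar\eta)^2}{\sum_i\eta_i^2}\ge\frac{st^2}3.$$
Thus $\rho_0(D)\le\sqrt{3D/s}$, as required.

Let $\mu'$ be an independent copy of $\mu$. Pairs from different windows contribute at most $\sum_{a\ne a'}2^{-|a-a'|g}\le2s/g$ to $\langle\mu,\mu'\rangle$. Within one window, the inequality $e^v\le1+2v$ on $[0,1]$ gives $\mathbb E\exp(2^{-|j_a-j_a'|})\le1+6/g$. Hence
$$\mathbb Ee^{\langle\mu,\mu'\rangle}\le e^{8s/g}\le e^{k/16}.\tag{7}$$

The distribution $N=(P_\sigma+E_\sigma)/2$ does not depend on $\sigma$. For fixed $\sigma$, consider the likelihood ratio of the sample relative to $N^n$, averaged over $\mu$. Its second moment is $\mathbb E\prod_i(1+\mu_i\mu_i')\le e^{k/16}$.

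Under $N^n$, the output is independent of $\sigma$. Its risk is then an average of $k$ conditionally independent $[0,1]$-valued variables of mean $1/2$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $e^{-k/8}$. By Cauchy–Schwarz, the true probability of this event, averaged over $\sigma$ and $\mu$, is at most $e^{-k/32}<39/40$. Some pair $(\sigma,\mu)$ therefore has the stated property. □

Fix $\delta\le1/40$ and let $d=o(\ln n)$. On these schedules, known paces give risk $O((d/\ln n)^{1/4})\to0$, while the order alone cannot guarantee risk $1/4$. Together with Theorem 5.2, this places the threshold at $d\asymp\ln n$.

Near-realizability is also needed. On a one-point domain, let $E$ always give label $-1$. Compare $P(y=1)=0.6$ with contamination levels $1/2,2/3$, and $P(y=1)=0.4$ with levels $1/4,1/2$. The data have the same law, but the optimal labels are opposite. So the order alone cannot give vanishing agnostic excess risk.

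## 6. Examples

All rates below follow from (3) and are truncated at $1$.

### 6.1. One pace and two paces

If $\eta_i=\eta$ for all $i$, then $I_\tau(t)=n(t-\eta)_+^2/(\tau+t+\eta)$, and
$$\rho_\tau(D)\asymp\eta+\sqrt{\tau D/n}+D/n.$$
A floor of the order of (1) is therefore necessary at a single pace.

Now let $\eta\le1/2$, and give half the samples level $\eta$ and half level $2\eta$. Since $(t-b\eta)^2+(t-2b\eta)^2\ge t^2/5$, we have $I_\tau(t)\asymp nt^2/(\tau+t+\eta)$. Thus
$$\rho_\tau(D)\asymp\sqrt{(\tau+\eta)D/n}+D/n.$$
Making half of the data noisier removes the floor.

### 6.2. Root schedules

Let $\eta_i=\frac12(i/n)^a$ with fixed $0<a<1$. Taking $b=0$ gives $I_0(t)\lesssim_a nt^2$. The least-squares bound used in Theorem 5.3 gives the reverse inequality. Hence $\rho_0(D)\asymp_a\sqrt{D/n}$.

Nonnegative admissible weights, which include those of early stopping, put at least half their mass beyond index $D/(2t)$. The condition $\beta_w\le t$ then forces $t\gtrsim(D/n)^{a/(1+a)}$. For the square-root schedule, signed weights improve the guarantee from $n^{-1/3}$ to the optimal $n^{-1/2}$.

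## 7. Conclusion

In the model of [9], the function $\rho$ measures what a curriculum can teach about its target. It gives the realizable and fully agnostic minimax rates for every schedule. In the realizable case, with at most half of the data contaminated, the order can replace the paces exactly when $d\gtrsim\ln n$.

Several questions remain. For intermediate $\tau$ our bounds differ by a logarithm, which [19] removes for clean data. Algorithm 2 takes the desired accuracy as input, and we claim no computational efficiency for either algorithm. Finally, our results rely on the assumption of [9] that $E$ is common to all paces, which loss-based SPL weights need not satisfy.
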